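# RIGIDITY OF FENCHEL CONJUGATION FOR A CLASS OF SUMS OF HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh and Zhao studied uncertainty sets defined by convex functions from the space $\mathcal L_H$ of finite sums of positively homogeneous functions. We ask when the conjugate of such a function belongs to $\mathcal L_H$ again. We answer this for real-valued functions that are positive away from the origin and are sums of nonnegative convex members of $\mathcal L_H$, each homogeneous or comparable with its reflection. Even summands, polynomial summands and asymmetric homogeneous summands are all allowed. In this class, the conjugate lies in $\mathcal L_H$ exactly when the function is a sum of powers, with distinct exponents above one, of gauges that admit a Moreau-type decomposition. For the even functions and the polynomials in the class, this means that variables of different degrees separate; if they do not, the conjugate cannot even be approximated with arbitrarily small relative error by convex members of $\mathcal L_H$. A main tool is a separation theorem with a sharp threshold: a real-valued convex function in $\mathcal L_H$ that is homogeneous of degrees $1<p<r$ on two complementary subspaces is the sum of its two restrictions whenever $1/p+1/r\ge1$. No differentiability is assumed.

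**Key words.** Fenchel conjugate, homogeneous functions, convex polynomials, gauges, robust optimization

**AMS subject classifications.** 90C25, 52A41, 26B25, 90C17.

## 1. Introduction

A robust constraint that is linear in the uncertain data can be written in terms of the support function of the uncertainty set. If the set is $\{x:f(x)\le\Delta\}$, where $f$ is convex, $f(0)=0$ and $\Delta>0$, Lagrangian duality gives

$$\sup\{y^Tx: f(x)\le\Delta\}=\inf_{\lambda>0}\{\lambda\Delta+\lambda f^*(y/\lambda)\}.\tag{1.1}$$

A usable robust counterpart therefore requires a usable description of the conjugate $f^*$ (see [1, 2]).

For this purpose Averbakh and Zhao [1] introduced the space $\mathcal L_H$ of functions $f=h_1+\dots+h_N$, where each $h_i$ is positively homogeneous of some degree $p_i$ and need not be convex. For convex $f$ they showed that $f^*(y)=\sum_i(p_i-1)h_i(x)$ whenever $y\in\partial f(x)$. The point $x$ remains in their reformulation as an auxiliary variable. When $N=1$ and $p_1>1$, the conjugate is itself homogeneous. It is natural to ask how far this extends: *when is the conjugate of a convex function in $\mathcal L_H$ again in $\mathcal L_H$?*

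This happens if the $h_i$ are powers of norms of disjoint groups of variables, with exponents above one. It also happens for sums of such powers of the distances to a convex cone and to its polar. The difficulty lies in the converse, because nothing is assumed about the number, the degrees or the convexity of the terms of $f^*$.

In this paper we answer the question for real-valued functions that are positive away from the origin and are sums of nonnegative convex members of $\mathcal L_H$ of two kinds. A summand may be homogeneous, with arbitrary asymmetry, or it may be *balanced*, that is, comparable with its reflection. Even functions and polynomials are of the second kind, and their homogeneous terms may be nonconvex. For this class, $f^*\in\mathcal L_H$ if and only if the terms $h_i$, grouped by degree, are convex and of degree above one, and every $x$ can be written as $x_1+\dots+x_N$ with

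$$h_i(x_i)=h_i(x),\qquad h_j(x_i)=0\quad(j\ne i).$$

For balanced $f$, the same conclusion follows if $f^*$ can merely be approximated with arbitrarily small relative error by convex members of $\mathcal L_H$. We do not prove necessity for functions outside this class.

Closure under conjugation has been studied for other classes. If a convex polynomial has a polynomial conjugate, its Hessian determinant is constant, so it is quadratic by the Jörgens–Calabi–Pogorelov theorem [10]. Etingof, Kazhdan and Polishchuk [6] studied rational functions with rational Legendre transforms, and Zhao [14] studied the conjugate of a product of two quadratic forms. The decomposition above is modelled on that of Moreau [7]; see [4, 8, 9] for extensions and converses involving two cones. We also borrow two ideas from harmonic analysis: a coefficient estimate of Bruna, Nagel and Wainger [3], and Schulz's flag of subspaces defined by orders of vanishing [12]. A recent structure theorem for convex polynomials [13] provides quadratic lower bounds, but does not address the form of the conjugate. To our knowledge, the question for $\mathcal L_H$ has not been considered before.

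Section 2 describes the class of functions. Section 3 contains the separation theorem, which is applied to balanced summands in Section 4. The classification is proved in Section 5. Polynomials, asymmetric examples and robust counterparts are discussed in Section 6, and Section 7 concludes.

## 2. A class of functions defining uncertainty sets

A function $h$ is *homogeneous of degree* $a>0$ if $h(tx)=t^ah(x)$ for $t>0$ and $h(0)=0$. In this paper $\mathcal L_H$ consists of the finite sums of real-valued homogeneous functions on $R^n$. Each $f\in\mathcal L_H$ is uniquely a sum $\sum_af_{[a]}$ of *components* of distinct degrees. We repeatedly use the following fact: $f(tx)=O(t^\pi)$ as $t\to0$ (respectively, as $t\to\infty$) if and only if $f_{[a]}(x)=0$ for all $a<\pi$ (respectively, all $a>\pi$).

We write $p'=p/(p-1)$. The indicator function of a set $S$ is $\delta(\cdot|S)$, its support function is $\delta^*(\cdot|S)$, and the polar of a cone $S$ is $S^\circ$. The letters $c,C$ denote positive constants that may change from line to line.

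**Lemma 2.1.** *Let $f\in\mathcal L_H$ be convex. Its components are continuous and have one-sided directional derivatives. If $f\ge0$, then*

$$\sum_a|f_{[a]}(x)|\le Cf(x)\quad\text{for all }x.\tag{2.1}$$

*In this case $f(2x)\le Cf(x)$, and the zero set of $f$ is a convex cone.*

*Proof.* Suppose that there are $N$ components. The equations $f(2^{-k}x)=\sum_a2^{-ka}f_{[a]}(x)$, $k=0,\dots,N-1$, have a nonsingular Vandermonde matrix. Hence each component is a linear combination of the convex functions $f(2^{-k}x)$. If $f\ge0$, these lie between $0$ and $f(x)$. All assertions follow. $\square$

For univariate polynomials, (2.1) is the estimate of [3].

We call $f$ *definite* if $f(0)=0$ and $f(x)>0$ for $x\ne0$. This is no restriction for bounded uncertainty sets. Indeed, if $f$ is convex and $f,f^*\in\mathcal L_H$, then $\inf f=-f^*(0)=0$, and the zero set of $f$ is a cone. Nor would it matter if the terms of $f^*$ were allowed to take the value $+\infty$, as in [1]: for definite convex $f$, the domain of $f^*$ would be a cone containing a neighborhood of the origin.

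A nonnegative function $\varphi$ is *balanced* if $\varphi(-x)\le C\varphi(x)$ for all $x$. Let $\mathcal C_H$ be the set of finite sums of nonnegative convex functions in $\mathcal L_H$, each of which is homogeneous or balanced. It contains the following functions and all their sums.

*Even functions.* Every even convex member of $\mathcal L_H$ is nonnegative and balanced.

*Polynomials.* Every nonnegative convex polynomial vanishing at the origin is balanced, by (2.1).

*Powers of gauges.* A *gauge* is a nonnegative convex function that is homogeneous of degree one. Gauges are real-valued unless stated otherwise, and may be asymmetric or vanish on a cone. Their powers with exponents $p\ge1$ belong to $\mathcal C_H$.

*Functions with two terms.* If a nonnegative convex $f\in\mathcal L_H$ has only two components, they are limits of $t^{-a}f(tx)$ as $t\to0$ and $t\to\infty$. Both are therefore convex and nonnegative.

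We need three known results.

**Lemma 2.2.** (i) ([11], Theorems 16.4 and 23.8.) *If $f_1,\dots,f_k$ are proper convex functions and all but at most one are real-valued, then $\partial(\sum f_i)=\sum\partial f_i$ and*

$$\Big(\sum f_i\Big)^*(y)=\min\Big\{\sum f_i^*(y_i):\sum y_i=y\Big\}.$$

(ii) ([11], Corollary 15.3.1.) *A closed proper convex function $h$ that is homogeneous of degree $p>1$ equals $\gamma^p/p$ for a closed, possibly extended-valued, gauge $\gamma$. Moreover, $h^*=\sigma^{p'}/p'$, where $\sigma$ is the support function of $\{x:\gamma(x)\le1\}$.*

(iii) ([1], Lemma 4.1.) *If $f\in\mathcal L_H$ is convex and $y\in\partial f(x)$, then $y^Tx=\sum_aaf_{[a]}(x)$.*

We say that $f^*$ is *approximable* if for every $\varepsilon>0$ there is a convex $g\in\mathcal L_H$ such that

$$g\le f^*\le(1+\varepsilon)g\quad\text{on }R^n.\tag{2.2}$$

The number and the degrees of the components of $g$ may depend on $\varepsilon$.

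**Lemma 2.3.** *Let $f:R^n\to R$ be convex and definite, and let a convex $g\in\mathcal L_H$ satisfy (2.2) for some $\varepsilon$. Then $g$ is definite. If $\varphi\in\mathcal L_H$ and $0\le\varphi\le f$, all nonzero components of $\varphi$ have degree above one.*

*Proof.* We have $f^*\ge0$, so $g\ge0$. The zero set of $f^*$ is the bounded set $\partial f(0)$. It equals the zero set of $g$, which is a cone. Hence it is $\{0\}$. It follows that $f(tx)=o(t)$ as $t\to0$, and the same holds for $\varphi$. $\square$

## 3. Separation of variables

The result of this section involves no assumption on the conjugate. Given a direct sum of subspaces $E_i$, we write $x_i$ for the part of $x$ in $E_i$.

We will use the following observation twice. If $r>2$ and $\theta$ is twice differentiable on $(0,\infty)$, then

$$\theta(\xi)+\beta\xi\eta+\mu\eta^r\ \text{ convex on }\{\xi,\eta>0\}\quad\Longrightarrow\quad\beta=0.\tag{3.1}$$

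Indeed, for fixed $\xi$ the Hessian determinant tends to $-\beta^2$ as $\eta\to0$.

**Theorem 3.1.** *Let $R^n=E_1\oplus\dots\oplus E_m$ and $1<r_1<\dots<r_m$. Let $f\in\mathcal L_H$ be convex, and let its restriction to $E_i$ be homogeneous of degree $r_i$ for each $i$. If $1/r_1+1/r_m\ge1$, then*

$$f(x)=f(x_1)+f(x-x_1)\quad\text{for all }x.$$

*Proof.* We use induction on $m$; the case $m=1$ is trivial. Let $m\ge2$, $p=r_1$ and $r=r_m$. Convexity gives $f(x)\le C\sum_i\|x_i\|^{r_i}$. Thus the sublinear function $f'(0;\cdot)$ is nonpositive, hence zero, and $f\ge0$.

Fix $x$ and $w\in E_i$, and put $F=\max(t^p,t^r)$ for $t>0$. The convex function $s\mapsto f(tx+sw)$ takes values in $[0,CF]$ for $|s|\le2F^{1/r_i}$, with $C$ independent of $t$. It is therefore Lipschitz with constant $CF^{1/r_i'}$ for $|s|\le F^{1/r_i}$. Since $t\le F^{1/r_i}$,

$$|f(t(x+w))-f(tx)|\le CtF^{1/r_i'}.$$

Taking $i=1$ and $t\to\infty$, we see that every component of degree above $a=1+r/p'$ is invariant under translations by $E_1$. Taking $i=m$ and $t\to0$, we see that every component of degree below $b=1+p/r'$ is invariant under translations by $E_m$. Moreover,

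$$b-a=(r-p)\Big(\frac1p+\frac1r-1\Big)\ge0.$$

Write $x=x_1+w$ and $w=v+x_m$, where $v=x_2+\dots+x_{m-1}$. The induction hypothesis gives $f(x_1+v)=f(x_1)+f(v)$. Hence the function $M(x_1,w)=f(x_1+w)-f(x_1)-f(w)$ satisfies

$$M(x_1,w)=f(x_1+v+x_m)-f(x_1+v)-f(v+x_m)+f(v).$$

A component invariant under $E_1$ or $E_m$ contributes nothing to this expression.

*Case 1: $1/p+1/r>1$.* Then $a<b$. Every component has one of the two invariances, so $M=0$.

*Case 2: $1/p+1/r=1$.* Then $a=b=2$ and $p<2<r$, so $M$ is homogeneous of degree 2. It is convex in $x_1$, because it is the limit as $t\to\infty$ of

$$t^{-2}\big[f(t(x_1+w))-f(tw)\big]=M(x_1,w)+t^{p-2}f(x_1).$$

Since $M(0,w)=0$, for $s\ge1$ we have

$$M(x_1,w)\le M(sx_1,w)/s=sM(x_1,w/s),$$

and the right-hand side tends to $f'(x_1;w)$ as $s\to\infty$. The induction hypothesis gives $f'(x_1;v)=0$. By sublinearity of the directional derivative,

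$$M(x_1,w)\le\beta:=f'(x_1;x_m).$$

For $\xi,\eta,\lambda>0$ put $s=\lambda^{1/p-1/r}\xi/\eta$. Then

$$\lambda^{-1}f(\lambda^{1/p}\xi x_1+\lambda^{1/r}\eta x_m)=\xi^pf(x_1)+\xi\eta\,sM(x_1,x_m/s)+\eta^rf(x_m).$$

Letting $\lambda\to\infty$, we find that $\xi^pf(x_1)+\beta\xi\eta+\eta^rf(x_m)$ is convex for $\xi,\eta>0$. By (3.1), $\beta=0$. Thus $M(\cdot,w)$ is convex and bounded above on the subspace $E_1$. It is constant, and so $M=0$. $\square$

*Remark 3.1.* The threshold is sharp. Let $1<p<r$ and $1/p+1/r<1$, so that $\alpha=pr/(p+r)>1$. Consider

$$f(\xi,\eta)=|\xi|^p+|\eta|^r+\varepsilon|\xi\eta|^\alpha .$$

For $\xi,\eta>0$ put $S=\xi^p+\eta^r$ and $T=\varepsilon(\xi\eta)^\alpha\le\varepsilon S$. The Hessian has positive diagonal entries, and

$$\xi^2\eta^2\det\nabla^2f\ge\alpha(\alpha-1)p(p-1)ST-\alpha^4T^2>0$$

for small $\varepsilon>0$. Thus $f$ is convex on the nonnegative quadrant. It is nondecreasing in $|\xi|$ and $|\eta|$, so it is convex on $R^2$. Its variables do not separate.

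## 4. Balanced summands

If $1/p+1/r<1$, then $1/p'+1/r'>1$. So when the threshold of Theorem 3.1 fails for the degrees of a function, it holds for the conjugate degrees. To exploit this, we first construct the subspaces $E_i$.

**Lemma 4.1.** *Let $f$ and $g$ be as in Lemma 2.3. Let $\varphi\in\mathcal L_H$ be convex and balanced, with $\varphi\le f$. Then there are a decomposition $R^n=E_0\oplus E_1\oplus\dots\oplus E_m$ and exponents $1<r_1<\dots<r_m$ such that*

$$c\sum_{i=1}^m\|x_i\|^{r_i}\le\varphi(x)\le C\sum_{i=1}^m\|x_i\|^{r_i}.\tag{4.1}$$

*Proof.* Lemma 2.1 and balancedness give $\varphi(x\pm z)\le C(\varphi(x)+\varphi(z))$. Hence $E_0=\{x:\varphi(x)=0\}$ is a subspace, and so are

$$U_\pi=\{x:\varphi(tx)=O(t^\pi),\ t\to0\},\qquad L_\pi=\{x:\varphi(tx)=O(t^\pi),\ t\to\infty\}.$$

We claim that $U_\pi+L_\pi=R^n$ for every $\pi>1$. Let $y$ be orthogonal to both subspaces. For $s>0$ and $\tau=s^{\pi-1}$, Lemma 2.2(i) gives

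$$\mu_s:=\max_{\|x\|\le1}\{y^Tx-s^{-\pi}f(sx)\}=\min_z\{\tau^{-\pi'}f^*(\tau z)+\|y-z\|\}.$$

Let $x^s$ and $z^s$ attain these extrema. Then $0\le\mu_s\le y^Tx^s$ and $s^{-\pi}\varphi(sx^s)\le\|y\|$. By (2.1), all the numbers $s^{a-\pi}\varphi_{[a]}(x^s)$ are bounded. Therefore the cluster points of $x^s$ lie in $U_\pi$ as $s\to0$, and in $L_\pi$ as $s\to\infty$. In both limits $\mu_s\to0$, and hence $z^s\to y$. Applying (2.1) to $g$, we obtain

$$\tau^{a-\pi'}|g_{[a]}(z^s)|\le C\mu_s\to0.$$

The first limit gives $g_{[a]}(y)=0$ for $a\le\pi'$, and the second gives the same for $a\ge\pi'$. Since $g$ is definite, $y=0$. This proves the claim.

A real-valued convex function that vanishes on a subspace is invariant under translations by that subspace. We may therefore restrict $\varphi$, $U_\pi$ and $L_\pi$ to a complement $E$ of $E_0$, on which $\varphi$ is definite. If $\pi>1$ is not a degree of $\varphi$, then $E=U_\pi\oplus L_\pi$. For two such numbers $\pi<\rho$ it follows that

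$$L_\rho=L_\pi\oplus(U_\pi\cap L_\rho).$$

All degrees of $\varphi$ exceed one by Lemma 2.3. Choosing numbers that interlace them and discarding zero subspaces, we obtain $E=E_1\oplus\dots\oplus E_m$, with $\varphi$ homogeneous of degree $r_i$ on $E_i$. Convexity gives the upper bound in (4.1).

By this upper bound, on $E_1\oplus\dots\oplus E_k$ the component $\varphi_{[r_k]}$ equals $\lim_{t\to\infty}t^{-r_k}\varphi(tx)$. It is convex there and vanishes on $E_1\oplus\dots\oplus E_{k-1}$. Consequently,

$$\varphi_{[r_k]}(x)=\varphi(x_k)\quad\text{for }x\in E_1\oplus\dots\oplus E_k.\tag{4.2}$$

For such $x$, (2.1) gives $\varphi(x_k)\le C\varphi(x)$, and hence $\varphi(x-x_k)\le C\varphi(x)$. Descending from $k=m$, we get $\varphi(x_i)\le C\varphi(x)$ for all $i$ and all $x\in E$. This is the lower bound. $\square$

The next theorem is the main result of this section.

**Theorem 4.2.** *Let $f:R^n\to R$ be convex and definite, and let $f^*$ be approximable. Let $\varphi\in\mathcal L_H$ be convex and balanced, and suppose that $f-\varphi$ is convex and nonnegative. Then, for the decomposition of Lemma 4.1,*

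$$\varphi(x)=\varphi(x_1)+\dots+\varphi(x_m).$$

*In particular, all components of $\varphi$ are convex and nonnegative.*

*Proof.* After a linear change of variables, the $E_i$ are coordinate subspaces. We prove the formula by induction on $m$, for every convex $\varphi\in\mathcal L_H$ that satisfies (4.1) and for which $f-\varphi$ is convex and nonnegative. Such a function is independent of $x_0$, is homogeneous of degree $r_i$ on $E_i$, and satisfies (4.2).

There is nothing to prove if $m\le1$. For $m\ge2$ it suffices to show that

$$\varphi(x)=\varphi(x_j)+\varphi(x-x_j)\tag{4.3}$$

for $j=1$ or $j=m$. The induction hypothesis then applies to $x\mapsto\varphi(x-x_j)$, with $E_0$ replaced by $E_0\oplus E_j$. Put $E=E_1\oplus\dots\oplus E_m$.

*Case 1: $1/r_1+1/r_m\ge1$.* Theorem 3.1, applied on $E$, gives (4.3) with $j=1$.

*Case 2: $1/r_1+1/r_m<1$.* Then $r=r_m>2$. Define

$$\bar f(x)=\inf\{f(x+z):z\in E_0\},\qquad x\in E.$$

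The function $\bar f-\varphi$ is convex and nonnegative on $E$, and the conjugate of $\bar f$ is the restriction of $f^*$ to $E$. By (4.1), every $g$ in (2.2) satisfies

$$0\le g(y)\le f^*(y)\le C\sum_i\|y_i\|^{r_i'}\quad\text{for }y\in E.$$

Thus $g$ is homogeneous of degree $r_i'$ on $E_i$. The smallest of these degrees is $r_m'$, and $1/r_m'+1/r_1'>1$. Theorem 3.1 gives $g(y)=g(y_m)+g(y-y_m)$ on $E$. Letting $\varepsilon\to0$ and conjugating, we obtain

$$\bar f(x)=A(x_m)+B(x-x_m),$$

where $A$ and $B$ are real-valued and $A$ is homogeneous of degree $r$.

Since $\varphi$ and $\bar f-\varphi$ are convex, for $x\in E$, $w\in E_m$ and $t>0$ we have

$$0\le\varphi(t(x+w))+\varphi(t(x-w))-2\varphi(tx)\le t^r\big[A(x_m+w)+A(x_m-w)-2A(x_m)\big].$$

Every component of $\varphi$ of degree other than $r$ therefore has zero second differences along $E_m$. Being continuous, it is affine in $x_m$. With $v=x-x_m$, this and (4.2) give

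$$\varphi(v+x_m)=\varphi(v)+\ell(v)^Tx_m+\varphi(x_m)$$

for a mapping $\ell$ with values in $E_m$ and $\ell(0)=0$. The function

$$v\mapsto\ell(v)^Tx_m=\lim_{s\to\infty}\big[\varphi(v+sx_m)-\varphi(sx_m)\big]/s$$

is convex. The same holds with $-x_m$ in place of $x_m$, so $\ell$ is linear. Applying (3.1) to $\varphi(\xi v+\eta x_m)$, we get $\ell(v)^Tx_m=0$. This proves (4.3) with $j=m$. $\square$

**Corollary 4.3.** *Let $f\in\mathcal L_H$ be convex, definite and balanced. The following are equivalent:*

(i) *$f^*\in\mathcal L_H$;*

(ii) *$f^*$ is approximable;*

(iii) *$R^n=E_1\oplus\dots\oplus E_m$ and $f(x)=\sum_if(x_i)$, where $f$ is homogeneous of degree $r_i$ on $E_i$ and $1<r_1<\dots<r_m$.*

*Proof.* Clearly (i) implies (ii). Theorem 4.2 with $\varphi=f$ shows that (ii) implies (iii). Under (iii), the conjugate is computed block by block by Lemma 2.2(ii), which gives (i). $\square$

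## 5. Homogeneous summands and the classification

For asymmetric functions, cones take the place of subspaces. We call gauges $\gamma_1,\dots,\gamma_N$ *independent* if every $x$ can be written as $x_1+\dots+x_N$, where

$$\gamma_i(x_i)=\gamma_i(x),\qquad\gamma_j(x_i)=0\quad(j\ne i).$$

The vectors $x_i$ need not be unique.

Let $f=h_1+\dots+h_N$ be definite, where $h_i=\gamma_i^{p_i}/p_i$, the $\gamma_i$ are gauges, and $p_1>\dots>p_N>1$. Put $q_i=p_i'$, so that $q_1<\dots<q_N$. Define the convex cones

$$P_i=\{x:h_j(x)=0,\ j\ne i\},\qquad B_m=\{x:h_j(x)=0,\ j>m\},\qquad D_i=\operatorname{dom}h_i^*,$$

and the functions $k_i=(h_i+\delta(\cdot|P_i))^*$. Since $f$ is definite, $k_i$ is real-valued. It is convex and homogeneous of degree $q_i$.

From $h_i=h_i^{**}$ and homogeneity we see that $D_i^\circ=\{z:h_i(z)=0\}$. Subadditivity of $\gamma_i$ gives

$$h_i(z)=0\ \Longrightarrow\ h_i(x+z)\le h_i(x).\tag{5.1}$$

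Hence $f(\sum x_i)\le\sum h_i(x_i)$ whenever $x_i\in P_i$, and therefore

$$f^*\ge k_1+\dots+k_N.\tag{5.2}$$

If $y=\sum_jy_j$ with $y_j\in D_j$, then $y^Tx\le y_i^Tx$ for $x\in P_i$. Together with Lemma 2.2(i), this gives

$$k_i(y)\le h_i^*(y_i),\qquad f^*(\tau y)\le\sum_j\tau^{q_j}h_j^*(y_j)\quad(\tau>0).\tag{5.3}$$

**Lemma 5.1.** *In the above setting, if $f^*\in\mathcal L_H$, then $B_m^\circ=D_{m+1}+\dots+D_N$ for $m=0,\dots,N$.*

*Proof.* For $m=N$ both sides are $\{0\}$, and we proceed downward. Let $m<N$, $p=p_{m+1}$ and $q=q_{m+1}$. The polar of $S=D_{m+1}+\dots+D_N$ is $B_m$, so $B_m^\circ$ is the closure of $S$. By (5.3), the components of $f^*$ of degree below $q$ vanish on $S$. By continuity they vanish on $B_m^\circ$.

Let $y\in B_m^\circ$. Then $\tau^{-q}f^*(\tau y)$ is bounded as $\tau\to0$. For $x\in B_{m+1}$ and $s=\tau^{q-1}$,

$$\tau^{-q}f^*(\tau y)\ge y^Tx-s^{-p}f(sx)\longrightarrow y^Tx-h_{m+1}(x).$$

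Thus $y$ belongs to the domain of $(h_{m+1}+\delta(\cdot|B_{m+1}))^*$. By Lemma 2.2(i) and induction, this domain is $D_{m+1}+B_{m+1}^\circ=S$. $\square$

**Theorem 5.2.** *In the above setting, if $f^*\in\mathcal L_H$, then $\gamma_1,\dots,\gamma_N$ are independent.*

*Proof.* Write $g=f^*$. We prove by induction on $m$ that

$$\text{every }x\in B_m\text{ equals }x_1+\dots+x_m,\text{ with }x_i\in P_i\text{ and }h_i(x_i)=h_i(x).\tag{5.4}$$

This holds for $m=0$ since $B_0=\{0\}$, and the case $m=N$ is the theorem. Assume (5.4) for some $m<N$, and put $p=p_{m+1}$, $q=q_{m+1}$.

*Step 1: the components of $g$ of degree below $q$.* By (5.1) and (5.4), the function $h_1+\dots+h_m+\delta(\cdot|B_m)$ is the infimal convolution of the functions $h_i+\delta(\cdot|P_i)$, $i\le m$. Its conjugate is $k_1+\dots+k_m$. By Lemmas 2.2(i) and 5.1, every $y$ can therefore be written as $\sum_{j=1}^Ny_j$ with $y_j\in D_j$ and

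$$\sum_{i\le m}h_i^*(y_i)=\sum_{i\le m}k_i(y).$$

By (5.3), equality holds term by term. Now (5.2) and (5.3) yield

$$0\le g(\tau y)-\sum_{i\le m}k_i(\tau y)=O(\tau^q)\quad\text{as }\tau\to0.$$

Writing $\kappa=g_{[q]}$, we conclude that

$$g=k_1+\dots+k_m+\kappa+\sum_{a>q}g_{[a]}\quad\text{on }R^n.\tag{5.5}$$

*Step 2: subgradients of $g$ on $Z=D_1+\dots+D_{m+1}$.* By (5.3), for $y\in Z$ we have $g(\tau y)=O(\tau^q)$ as $\tau\to\infty$. Thus the components of degree above $q$ vanish on $Z$. On $Z$, the function $\kappa(y)=\lim_{\tau\to\infty}\tau^{-q}g(\tau y)$ is convex and nonnegative, and it vanishes on $D_i$ for $i\le m$.

Let $y\in Z$ and $x\in\partial g(y)$. Apply Lemma 2.2(i) to

$$g+\delta(\cdot|Z)=\sum_{i\le m}k_i+\big(\kappa+\delta(\cdot|Z)\big).$$

We obtain $x=x_1+\dots+x_m+z$, where $x_i\in\partial k_i(y)$ and $z\in\partial(\kappa+\delta(\cdot|Z))(y)$. Fenchel's equality and Lemma 2.2(iii) show that

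$$x_i\in\partial k_i(y)\ \Longrightarrow\ x_i\in P_i,\quad p_ih_i(x_i)=q_ik_i(y).\tag{5.6}$$

For $i\le m$, $d\in D_i$ and $\tau>0$, we have $z^T(\tau d-y)\le-\kappa(y)\le0$. Letting $\tau\to\infty$ gives $z\in D_i^\circ$, that is, $h_i(z)=0$. By (5.1) and (5.6),

$$p_ih_i(x)\le q_ik_i(y)\quad(i\le m).$$

Lemma 2.2(iii), applied to $f$ and to $g$, gives

$$x^Ty=\sum_{i=1}^Np_ih_i(x)=\sum_{i\le m}q_ik_i(y)+q\kappa(y).$$

Substitute these two expressions into the two terms on the right of $f(x)+g(y)=x^Ty/p+x^Ty/q$. The result is

$$\sum_{i\le m}\Big(\frac1p-\frac1{p_i}\Big)\big(q_ik_i(y)-p_ih_i(x)\big)+\sum_{j>m+1}\Big(\frac1{p_j}-\frac1p\Big)p_jh_j(x)=0.$$

All the coefficients are positive and all the terms are nonnegative, so every term vanishes. Thus, for all $y\in Z$ and $x\in\partial g(y)$,

$$x\in B_{m+1},\qquad p_ih_i(x)=q_ik_i(y)\ \ (i\le m),\qquad ph_{m+1}(x)=q\kappa(y).\tag{5.7}$$

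*Step 3: the decomposition.* Let $x\in B_{m+1}$ and choose $y\in\sum_{i\le m+1}\partial h_i(x)$. Then $y\in Z$. Since $0\in\partial h_j(x)$ for $j>m+1$, we also have $y\in\partial f(x)$, so $x\in\partial g(y)$.

For $\tau\ge1$ put $X_\tau=\tau^{1-q}\partial g(\tau y)$. Applying (5.7) at $y$ and at $\tau y$, we see that each $z\in X_\tau$ lies in $B_{m+1}$ and satisfies

$$h_i(z)=\tau^{q_i-(q-1)p_i}h_i(x)\quad(i\le m+1).$$

The exponent is negative for $i\le m$ and zero for $i=m+1$. Hence the sets $X_\tau$ are uniformly bounded, and their cluster points as $\tau\to\infty$ lie in the compact convex set

$$X=\{z\in P_{m+1}:h_{m+1}(z)\le h_{m+1}(x)\}.$$

By (5.5), their support functions are

$$\delta^*(w|X_\tau)=\sum_{i\le m}\tau^{q_i-q}k_i'(y;w)+\kappa'(y;w)+\sum_{a>q}\tau^{a-q}g_{[a]}'(y;w).$$

Boundedness forces every term of the last sum to vanish. Letting $\tau\to\infty$ then gives $\kappa'(y;w)\le\delta^*(w|X)$. Setting $\tau=1$, we obtain

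$$x\in\partial g(y)\subseteq\partial k_1(y)+\dots+\partial k_m(y)+X.$$

By (5.6) and (5.7), $x=x_1+\dots+x_{m+1}$ with $x_i\in P_i$ and $h_i(x_i)\le h_i(x)$. The reverse inequalities follow from (5.1). This proves (5.4) for $m+1$. $\square$

We can now state the classification.

**Theorem 5.3.** *Let $f\in\mathcal C_H$ be definite. Then $f^*\in\mathcal L_H$ if and only if*

$$f=\sum_{i=1}^N\gamma_i^{p_i}/p_i,\tag{5.8}$$

*where the exponents $p_i>1$ are distinct and the gauges $\gamma_i$ are independent. In this case at most $2n$ of the gauges are nonzero, and*

$$f^*=\sum_{i=1}^N\sigma_i^{p_i'}/p_i',\qquad\sigma_i(y)=\max\{y^Tx:\gamma_i(x)\le1,\ \gamma_j(x)=0\ (j\ne i)\}.\tag{5.9}$$

*Proof.* Suppose that $f^*\in\mathcal L_H$. By Theorem 4.2, each balanced summand of $f$ has convex nonnegative components. Hence so does $f$. Lemmas 2.3 and 2.2(ii) give (5.8), and Theorem 5.2 gives independence.

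Conversely, independence and (5.1) show that $f$ is the infimal convolution of the functions $h_i+\delta(\cdot|P_i)$. Thus $f^*=\sum_ik_i$, which is (5.9) by Lemma 2.2(ii).

Finally, $\bigcup_iP_i$ positively spans $R^n$. Every positively spanning set contains a positively spanning subset of at most $2n$ nonzero vectors (Steinitz's theorem; see [5]). If this subset misses $P_i$, then $\gamma_i$ vanishes on it, and hence everywhere. A nonzero vector belongs to at most one $P_i$, so the bound follows. $\square$

## 6. Special cases

### 6.1. Convex polynomials

For polynomials, the criterion reduces to linear algebra.

**Corollary 6.1.** *Let $f$ be a definite convex polynomial on $R^n$, and let $G_k$ be the linear span of $\{\nabla f_{[k]}(x):x\in R^n\}$. If $\sum_k\dim G_k=n$, then $f^*\in\mathcal L_H$. Otherwise $f^*$ is not approximable.*

*Proof.* The subspaces $G_k$ together span $R^n$, because $f$ is constant along any vector orthogonal to all of them. The equality therefore says that their sum is direct. Equivalently, in suitable coordinates the forms $f_{[k]}$ depend on disjoint groups of variables. This is condition (iii) of Corollary 4.3. $\square$

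For example, the conjugate of $(\xi^2+\eta^4)^2$ is not approximable, although this polynomial is within a factor of two of $\xi^4+\eta^8$.

Corollary 6.1 contains the classical fact on polynomial conjugates recalled in Section 1. Indeed, after translating the minimizer to the origin and subtracting the minimum value, (5.9) can be a polynomial only if $p_i$ and $p_i'$ are both integers, that is, $p_i=2$. Our result allows the terms of $f^*$ to be nonsmooth and to have arbitrary positive degrees.

### 6.2. Asymmetric uncertainty sets

The $2n$ positive and negative parts of the coordinates are independent gauges, so the bound in Theorem 5.3 is attained. By Moreau's theorem [7], the Euclidean distances to a closed convex cone and to its polar are also independent.

For an example with more than two interacting terms, consider perturbations of a probability vector. These lie in the subspace $H=\{x\in R^N:\sum_jx_j=0\}$, where subscripts now denote coordinates. Write $x=x^+-x^-$ for the decomposition into positive and negative parts. The gauges $\gamma_i(x)=x_i^+$ are independent on $H$, since every nonzero $x\in H$ satisfies

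$$x=\sum_ix_i^+\big(e_i-x^-/\|x^-\|_1\big).$$

By (5.9), for distinct $p_i>1$, the conjugate of $\sum_i(x_i^+)^{p_i}/p_i$ on $H$ is $\sum_i(y_i-\min_jy_j)^{p_i'}/p_i'$.

### 6.3. Robust counterparts

In the model of [1], a decision $z$ must satisfy $W(z)^TMV(z)\le b$ for all matrices $M$ with $\mathrm{vec}(M-\overline M)\in K$. Put $\chi=W(z)\otimes V(z)$. Let $K=\{x:f(x)\le\Delta\}$, where $\Delta>0$ and $f$ is a definite function of the form (5.8) with independent gauges. By (1.1) and (5.9), the robust constraint is

$$W(z)^T\overline MV(z)+\inf_{\lambda>0}\Big\{\lambda\Delta+\sum_i\lambda^{1-p_i'}\sigma_i(\chi)^{p_i'}/p_i'\Big\}\le b.$$

The subgradient inclusion of [1, Theorem 4.2] no longer appears.

When $K$ is defined by several inequalities $g_j(x)\le\Delta_j$, Theorem 3.3 of [1] requires $(\sum_j\lambda_jg_j)^*$ for variable multipliers. Among positive multiplier vectors, it suffices to test a single one.

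**Corollary 6.2.** *Let $g_1,\dots,g_\ell\in\mathcal C_H$ have a definite sum. If $(\sum_j\lambda_jg_j)^*\in\mathcal L_H$ for one vector $\lambda$ with positive entries, then this holds for all such vectors.*

*Proof.* Let $f=\sum_j\lambda_jg_j$ have its conjugate in $\mathcal L_H$, and write it as in (5.8). By Theorem 4.2, all components of the $g_j$ are convex and nonnegative, so their degrees are among the $p_i$. Let $h_{ji}$ be the component of $g_j$ of degree $p_i$.

Take a decomposition $x=\sum_ix_i$ given by independence. Then $h_{ji}(x_k)=0$ for $k\ne i$, and so $h_{ji}(x)\le h_{ji}(x_i)$, as in (5.1). Multiplying by $\lambda_j$ and summing over $j$ gives an equality. Hence $h_{ji}(x)=h_{ji}(x_i)$ for each $j$. The same decomposition thus works for all positive multipliers, and Theorem 5.3 applies. $\square$

## 7. Conclusion

We have determined which definite functions in $\mathcal C_H$ have conjugates in $\mathcal L_H$. They are the sums of powers of independent gauges, with distinct exponents above one. For balanced functions, including even functions and convex polynomials, these are direct sums, and arbitrarily accurate convex approximation of the conjugate admits no further examples.

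Independence of the gauges is sufficient for every definite function of the form (5.8). We have not proved that this form is necessary for convex members of $\mathcal L_H$ outside $\mathcal C_H$. A definite function of that kind must both be unbalanced and have a nonconvex component, and we know of none whose conjugate lies in $\mathcal L_H$.
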